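# Sharp universality rates for shrunken covariance matrices under operator-norm concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Karoui and Kösters showed that a shrunken sample covariance matrix behaves like its Gaussian counterpart under mild moment bounds on linear and quadratic forms in the observations. Their bound on quadratic forms is stated in operator norm. We determine how accurate the Gaussian prediction for the spectrum is under such a bound.

Consider $n$ i.i.d. observations in dimension $p\asymp n$, with a well-conditioned covariance matrix, bounded weights and a bounded shrinkage target. Suppose that the whitened observation $Y$ satisfies $\operatorname{Var}(Y'MY/p)\le v$ for all symmetric $M$ with $\|M\|\le1$, where $v$ lies between a large multiple of $1/n$ and a small constant. Then the worst-case error in the spectral distribution has order $v^{2/3}$ in Wasserstein distance and $v^{1/2}$ in Kolmogorov distance. Under corresponding fourth-moment bounds, the worst-case bias of a quadratic form in a Lipschitz function of the matrix has order $v^{1/4}$.

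When the moments have their Gaussian orders, the three rates are $n^{-2/3}$, $n^{-1/2}$ and $n^{-1/4}$. The lower bounds come from explicit Gaussian mixtures and already hold for ridge shrinkage. The upper bounds match them up to constants.

## 1 Introduction

Many procedures in high-dimensional statistics are functions of $\mathcal S+A$, where $\mathcal S$ is a sample covariance matrix and $A$ is a shrinkage target. Random matrix theory predicts their behavior through formulas that are usually derived for Gaussian data. It is therefore useful to know how large the error in these formulas can be for other data.

El Karoui and Kösters (2011) work with two moment conditions, which in their standard regime read as follows. Linear forms in an observation are of order one. Quadratic forms $X'MX$ with $\|M\|\le1$ fluctuate by at most order $\sqrt p$, as they do for a Gaussian vector. For bounded weights and fixed regularization, they show that passing to Gaussian data changes the mean of $x'(\mathcal S+A)^{-1}x$ by $O(n^{-1/2})$. Their appendix gives a similar bound for the Stieltjes transform, which deteriorates like $(\operatorname{Im}z)^{-3}$. In their conclusion they propose the study of general matrix functions of $\mathcal S+A$.

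We find the limits of this program for indicator functions and Lipschitz functions. In our examples, groups of coordinates, which we call sectors, share a random volatility. Both moment conditions hold at every order, with their Gaussian sizes. Yet about $n^{1/3}$ sectors of size about $n^{1/3}$ move the spectral distribution by $n^{-2/3}$ in Wasserstein distance. One sector of size about $n^{1/2}$ moves it by $n^{-1/2}$ in Kolmogorov distance, and moves a diagonal entry of a Lipschitz matrix function by $n^{-1/4}$. We then prove that no i.i.d. sample satisfying the conditions does worse, provided $p\asymp n$, the covariance is well conditioned, and the weights and target are bounded.

Earlier results are of two kinds.

1. *Operator-norm conditions.* These yield the limiting spectral distribution (Bai and Zhou, 2008; Yaskov, 2016). Louart (2021, Theorem 1.4) obtains an $O(1/n)$ error for the Stieltjes transform in the regime above, at a fixed distance from the positive real axis. Our examples show that this rate does not pass to the distribution.
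2. *Stronger conditions.* For independent entries and identity covariance, Kolmogorov rates within logarithmic factors of $1/n$ are known (Götze and Tikhomirov, 2011). Chouard (2022) obtains polynomial rates under Lipschitz concentration. Fan, Ma, Paquette and Wang (2026) and Ma and Misiakiewicz (2026) prove optimal local laws on regular spectral domains when quadratic forms concentrate at the scale of the Frobenius norm. Ma, Yu and Zhou (2026) also allow a fluctuating radius.

Fan et al. show that a qualitative law of large numbers for quadratic forms does not give their local law. In their example the trace has polynomially large fluctuations, which the regime above excludes. To our knowledge, the sharp rates under the operator-norm condition were not known.

Several ingredients come from elsewhere. The examples are block-independent models in the sense of Bryson, Vershynin and Zhao (2021). They use a growing-rank form of the fact that spiked eigenvalues are sensitive to fourth moments (Bai and Yao, 2008). The upper bounds use a discrete method of characteristics; see von Soosten and Warzel (2019) and Huang and Landon (2019) for continuous versions. Related arguments that proceed one observation at a time appear in Srivastava and Vershynin (2013) and in Ma, Yu and Zhou (2026), who build on work of Henheik and Knowles. To reach the exponent $2/3$, we combine this method with the noncommutative little Grothendieck inequality of Pisier and Haagerup.

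Section 2 states the results and explains the exponents. Section 3 contains the proofs, Section 4 gives statistical consequences, and Section 5 concludes. Two auxiliary lemmas are proved in the Appendix.

## 2 Strategy and exposition of the results

Let $Y_1,\dots,Y_n$ be independent copies of a centered vector $Y\in\mathbb R^p$ with identity covariance, where $p\ge2$. Put $X_k=\Sigma^{1/2}Y_k$ and
$$H=\mathcal S+A,\qquad \mathcal S=\frac1n\sum_{k=1}^nR_k^2X_kX_k'.$$
Here $\Sigma\succ0$, $A\succeq0$ and $R_k>0$ are deterministic. For a unit vector $x$, define the distribution functions
$$F(u)=\frac1p\operatorname{tr}\mathbf 1_{(-\infty,u]}(H),\qquad F_x(u)=x'\mathbf 1_{(-\infty,u]}(H)x .$$
Thus $x'f(H)x=\int f\,dF_x$.

For $\operatorname{Im}z>0$, let $\gamma(z)$ be the solution with $\operatorname{Im}\gamma\le0$ of
$$\gamma=\frac1n\sum_{k=1}^n\frac{R_k^2}{1+R_k^2\,n^{-1}\operatorname{tr}\Sigma(\gamma\Sigma+A-z)^{-1}}.$$
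The usual predictions $F^\circ$ and $F_x^\circ$ are the distribution functions with Stieltjes transforms $p^{-1}\operatorname{tr}(\gamma\Sigma+A-z)^{-1}$ and $x'(\gamma\Sigma+A-z)^{-1}x$.

We use the Kolmogorov distance $d_K(F_1,F_2)=\sup|F_1-F_2|$ and the Wasserstein distance $d_W(F_1,F_2)=\int|F_1-F_2|$. The latter is also the largest difference between the integrals of a 1-Lipschitz function.

For $1/p\le v\le1$, our condition on quadratic forms is
$$\|Y'MY-\operatorname{tr}M\|_{L^m}\le p\sqrt v\,\|M\|\quad\text{for all real symmetric }M. \tag{$Q_m$}$$
In the notation of El Karoui and Kösters, this says that $b_{Q_2}(m;Y)\le(p^2v)^{m/2}$, up to constants. Their standard regime is $v\asymp1/n$.

### 2.1 Lower bounds

**Theorem 2.1.** *For every $K_0\ge1$ there are constants $K,c>0$ with the following property. Let $K_0^{-1}\le p/n\le K_0$ and $K/n\le v\le1/K$. Take $R_k=1$ and $A=tI$, with any $t\ge0$. For each of (a), (b) and (c) below, there are a diagonal $\Sigma$ with $K^{-1}I\preceq\Sigma\preceq I$ and a law for $Y$ for which the inequality holds and*
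$$\|x'Y\|_{L^m}\le2\sqrt m\,\|x\|,\qquad \|Y'MY-\operatorname{tr}M\|_{L^m}\le\frac m4\,p\sqrt v\,\|M\| \tag{2.1}$$
*for all $m\ge2$, all $x$ and all symmetric $M$.*

(a) $d_W(\mathbf EF,F^\circ)\ge c\,v^{2/3}$.

(b) $d_K(\mathbf EF,F^\circ)\ge c\,v^{1/2}$.

(c) $d_W(\mathbf EF_x,F_x^\circ)\ge c\,v^{1/4}$ *for some coordinate vector $x$.*

*The inequalities remain true if $F^\circ$ and $F_x^\circ$ are replaced by the means of $F$ and $F_x$ for Gaussian data with the same covariance.*

By the last assertion, the bounds apply to every comparison with Gaussian data. They are not a defect of the formula for $F^\circ$.

### 2.2 Matching upper bounds

Consider the boundedness assumptions
$$K^{-1}\le p/n\le K,\qquad K^{-1}I\preceq\Sigma\preceq I,\qquad\|A\|\le K,\qquad R_k^2\le K. \tag{B}$$

**Theorem 2.2.**

(a) *Under $(Q_2)$ and* (B), $\ \mathbf E\,d_W(F,F^\circ)\le C_K\,v^{2/3}$.

(b) *Under $(Q_2)$ alone, $\ \mathbf E\,d_K(F,F^\circ)\le C\,v^{1/2}$, where $C$ is absolute.*

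(c) *Assume $(Q_4)$,* (B) *and $\sup_{\|x\|=1}\mathbf E(x'Y)^4\le K$. Then $d_W(\mathbf EF_x,F_x^\circ)\le C_K\,v^{1/4}$ for every unit vector $x$.*

No regularity of $F^\circ$ is assumed. It may have atoms and arbitrarily many gaps. Since (2.1) implies $(Q_2)$ and $(Q_4)$, the two theorems identify all three worst-case rates.

We also need a benchmark, which comes from the same proof as (b):
$$\mathbf E\,d_K(F,F^\circ)\le C\,\frac{\log p}{p}\qquad\text{if $Y$ is Gaussian, with $C$ absolute.} \tag{2.2}$$

### 2.3 Heuristics

An isolated population eigenvalue of multiplicity $r$ produces a cluster of $r$ sample eigenvalues, of width $\delta\asymp\sqrt{r/n}$. If the corresponding coordinates share a random volatility, the width changes by a constant factor. The price in the variance of quadratic forms is of order $r^2$.

With one sector we can afford $r\asymp n\sqrt v$. The proportion of displaced eigenvalues is then $v^{1/2}$, and each moves by $\delta\asymp v^{1/4}$. This suggests (b) and (c).

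With $h$ sectors the transport cost is $hr\delta/n$. The variance budget requires $hr^2\lesssim vn^2$. The clusters must also remain separate, so $h\delta\lesssim1$. Both constraints are tight when $\delta\asymp v^{1/3}$, and the cost is then $v^{2/3}$.

For the converse, one has to show that an arbitrary law cannot spend its whole budget at every location in the spectrum. Grothendieck's inequality represents the budget by one positive matrix $W$ with trace $O(vp^2)$. We add an imaginary multiple of $W$ to the shrinkage target. A maximal inequality then shows that this addition is harmless outside a small set of locations.

## 3 Results and proofs

**Notations.** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Real and imaginary parts of matrices are taken entrywise. For complex variables, $\operatorname{Var}U=\mathbf E|U-\mathbf EU|^2$, while $\operatorname{Cov}$ is bilinear, without conjugation. Constants $C,c$ may change from line to line.

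If $M$ is real symmetric, $B\succeq\eta I$ with $\eta>0$, and $G=(M-iB)^{-1}$, then
$$\operatorname{Im}G=GB\bar G,\qquad\|B^{1/2}GB^{1/2}\|\le1,\qquad\|T^{1/2}G\|_F^2\le\eta^{-1}\operatorname{tr}(T\operatorname{Im}G)\quad(T\succeq0). \tag{3.1}$$
By (3.1) and the rank-one update formula, a symmetric rank-one change of $M$ alters $\operatorname{tr}TG$ by at most $\|T\|/\eta$, for any $T$.

### 3.1 Setup

Put
$$\tau_k=R_k^2/n,\qquad \Lambda=\Sigma^{-1},\qquad S_0=\sum_k\tau_kY_kY_k',\qquad A_z=\Sigma^{-1/2}(A-z)\Sigma^{-1/2}.$$
Then $(S_0+A_z)^{-1}=\Sigma^{1/2}(H-z)^{-1}\Sigma^{1/2}$. By Sylvester's law of inertia, $pF(u)$ is the number of nonpositive eigenvalues of $S_0+A_u$.

**Lemma 3.1.** *Let $Z$ be complex symmetric with $\operatorname{Im}Z\prec0$. There is exactly one $\gamma$ with $\operatorname{Im}\gamma\le0$ such that*
$$\gamma=\sum_ka_k,\qquad a_k=\frac{\tau_k}{1+\tau_kg},\qquad g=\operatorname{tr}\Pi,\qquad\Pi=(Z+\gamma)^{-1}.$$
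*It is holomorphic in $Z$, and $\sum_k|a_k|^2\le\alpha:=4\max(n,p)\max_k\tau_k^2$.*

The proof is in the Appendix. Taking $Z=A_z$ shows that $\gamma(z)$ is well defined and bounded. The Nevanlinna representation then defines $F^\circ$ and $F_x^\circ$. Under (B) we have $\alpha\le C_K/n$.

We use one standard limit theorem, a special case of Theorem 1 of Couillet, Debbah and Silverstein (2011).

**Replication.** Fix $n,p,\Sigma,A$ and the $R_k$. Take $mn$ Gaussian observations with covariance $\Sigma\otimes I_m$, use the target $A\otimes I_m$, and repeat each $R_k$ exactly $m$ times. As $m\to\infty$, the spectral distribution converges weakly to $F^\circ$, almost surely.

By translation, this holds for every symmetric $A$. Together with the norm bound for Gaussian matrices, it shows that $F^\circ$ has the same mean as $\mathbf EF$. It also shows that, under (B), $F^\circ$ is supported in an interval $[0,L]$ with $L=L(K)$.

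### 3.2 The sector model

In this subsection $R_k=1$. We take $A=0$, since adding $tI$ translates all the distributions involved. Constants depend only on $K_0$, and $\theta>0$ is sufficiently small in terms of $K_0$.

Let $r,h$ be positive integers, define $\delta>0$ by $r=\theta n\delta^2$, and assume
$$h\delta\le\theta^3,\qquad n\delta^3\ge\theta^{-3}. \tag{3.2}$$
Then $hr<p$. Let $P_1,\dots,P_h$ be the projections on disjoint sets of $r$ coordinates, and let $P_0$ be the projection on the remaining ones. Set
$$\Lambda=\sum_{l=0}^h\lambda_lP_l,\qquad\lambda_0=1/\theta,\qquad\lambda_l=1+l\delta/\theta\quad(1\le l\le h).$$
Given independent uniform signs $\omega_1,\dots,\omega_h$, let
$$Y\sim\mathcal N\Big(0,\;I+\mu\sum_{l=1}^h\omega_lP_l\Big).$$
The signs are drawn afresh for each observation. Our example is $\mu=1/2$. We treat the Gaussian case $\mu=0$ at the same time.

The first bound in (2.1) is immediate. For any complex $M$, the variable $Y'MY-\operatorname{tr}M$ is the sum of $\mu\sum_l\omega_l\operatorname{tr}P_lM$ and a conditionally centered Gaussian quadratic form. Khintchine's inequality and Gaussian moment bounds give
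$$\|Y'MY-\operatorname{tr}M\|_{L^m}\le Cm\Big(\|M\|_F^2+\sum_{l=1}^h|\operatorname{tr}P_lM|^2\Big)^{1/2}\le Cm\sqrt{p+hr^2}\,\|M\|, \tag{3.3}$$
$$\operatorname{Cov}(Y'M_1Y,Y'M_2Y)=\mu^2\sum_{l=1}^h\operatorname{tr}P_lM_1\operatorname{tr}P_lM_2+O(\|M_1\|_F\|M_2\|_F). \tag{3.4}$$
The singular value decomposition also gives $\|Y'MY\|_{L^m}\le C_m\|M\|_*$.

We test the $j$-th cluster, $1\le j\le h$, at the point
$$z_j=\frac1{\zeta_j}+\frac1n\operatorname{tr}(\Lambda-\zeta_j)^{-1},\qquad\zeta_j=\lambda_j-i\delta.$$
We have $\zeta_j=1+O(\theta)$ and, by summing over the sectors,
$$n^{-1}\operatorname{tr}|\Lambda-\zeta_j|^{-1}+n^{-1}\operatorname{tr}\Lambda|\Lambda-\zeta_j|^{-2}\le C\theta .$$
It follows that
$$z_j=1+O(\theta),\qquad\delta/2\le\operatorname{Im}z_j\le\delta,\qquad z_j-z_l=-(\lambda_j-\lambda_l)(1+O(\theta)). \tag{3.5}$$

The number $z_j\zeta_j$ has imaginary part $-\delta n^{-1}\operatorname{tr}\Lambda|\Lambda-\zeta_j|^{-2}<0$. Substitution shows that it solves $1/\gamma=1+g/n$. Hence $\gamma(z_j)=z_j\zeta_j=1+O(\theta)$, and at $z_j$ we have
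$$\Pi=\sum_{l=0}^h\pi_lP_l,\qquad\pi_l=\frac1{z_j(\zeta_j-\lambda_l)},\qquad\|\Pi\|_F^2\le C\theta n,\qquad\operatorname{Im}g\le C\theta n\delta. \tag{3.6}$$
Put $G=(S_0-z_j\Lambda)^{-1}$ and
$$\Delta_j=\operatorname{tr}\Lambda(\mathbf EG-\Pi)=p\int\frac{\mathbf EF(u)-F^\circ(u)}{(u-z_j)^2}\,du. \tag{3.7}$$

**Proposition 3.2.** *If $|\Delta_j|\le\sqrt\theta\,n\delta$, then $\Delta_j$ and $\operatorname{tr}P_j(\mathbf EG-\Pi)$ are both of the form*
$$-i\,\theta^2n\delta\,\big(\mu^2+O(\sqrt\theta)\big).$$
*In particular, when $\mu=1/2$ we have $|\Delta_j|\ge\theta^2n\delta/8$, whether or not this hypothesis holds.*

*Proof.* We drop the index $j$ from $z$, $\zeta$ and $\Delta$. Let $G_{(1)}$ be $G$ with the first observation removed, and put
$$q=Y_1'G_{(1)}Y_1/n,\qquad\beta=\frac1{1+q},\qquad e=q-g/n,\qquad\sigma^2=\theta^3\delta .$$
Then $GY_1=\beta G_{(1)}Y_1$ and
$$\gamma-\beta=\gamma\beta e=\gamma^2e-\gamma^2\beta e^2. \tag{3.8}$$
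Taking traces in $(S_0-z\Lambda)G=I=(\gamma-z\Lambda)\Pi$ gives
$$z\Delta=n(\gamma-\mathbf E\beta). \tag{3.9}$$

• **Control of the denominator.** Apply (3.3) conditionally on $G_{(1)}$, and apply Azuma's inequality to $\operatorname{tr}G_{(1)}$. With (3.2), this gives
$$\|q-\mathbf Eq\|_{L^m}\le C_m\frac{\sqrt{n+hr^2}}{n\delta}\le C_m\sigma .$$

By the Schur complement formula, $-\beta/z$ is a diagonal entry of the resolvent of the Gram matrix $(X_k'X_l/n)_{k,l}$. Therefore $|\beta|\le C/\delta$ and $|\beta|^2\le C\delta^{-1}\operatorname{Im}(-\beta/z)$. By (3.9), $\mathbf E(-\beta/z)=-\zeta+\Delta/n$, whose imaginary part is at most $2\delta$. Hence $\|\beta\|_{L^2}\le C$ and $\mathbf E\beta=1+O(\theta)$.

The identity $1=(1+\mathbf Eq)\mathbf E\beta+\mathbf E[\beta(q-\mathbf Eq)]$ now gives $\mathbf Eq=O(\theta)$. Consequently, for every $m$,
$$\mathbf P(|q|>1/2)\le C_m\delta^m,\qquad\|\beta\|_{L^m}\le C_m .$$
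Moreover,
$$\mathbf E[\beta(q-\mathbf Eq)]=-\frac{\mathbf E[\beta(q-\mathbf Eq)^2]}{1+\mathbf Eq}=O(\sigma^2).$$
So (3.8) and (3.9) yield
$$\Delta=(1+O(\theta))\,n\mathbf Ee+O(\theta^3n\delta). \tag{3.10}$$
Thus $|\mathbf Ee|\le C\sqrt\theta\,\delta$. Since $\delta\le\sigma$, we also get $\|e\|_{L^m}\le C_m\sigma$.

• **Efron–Stein bounds.** Let $\chi$ be the $L^2$ norm of $\|G_{(1)}\|_F^2/n$. For deterministic $T$,
$$\operatorname{tr}T(G-G_{(1)})=-\beta\,Y_1'G_{(1)}TG_{(1)}Y_1/n .$$
On $\{|q|\le1/2\}$, use $|\beta|\le2$ and the nuclear-norm bound. On the complement, use the deterministic bound $2\|T\|/\delta$. The $L^2$ norm of this difference is then at most $C(1+\chi)\|T\|$. By the Efron–Stein inequality, $\operatorname{tr}TG$ has standard deviation at most $C(1+\chi)\sqrt n\,\|T\|$. The same bound follows for $\operatorname{tr}TG_{(1)}$.

Since $\mathbf E\operatorname{tr}G_{(1)}=g+n\mathbf Ee$ has imaginary part at most $Cn\delta$, (3.1) gives
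$$\chi\le C+\frac{C(1+\chi)}{\sqrt n\,\delta}\le C+C\sigma(1+\chi).$$
Hence $\chi\le C$, and
$$\mathbf E\|G_{(1)}\|_F^2\le Cn,\qquad\|\operatorname{tr}T(G-G_{(1)})\|_{L^2}\le C\|T\|,\qquad\operatorname{Var}\operatorname{tr}TG_{(1)}\le Cn\|T\|^2. \tag{3.11}$$
Put $g_l=\operatorname{tr}P_lG_{(1)}$. As $\sum_{l\ge1}|g_l|^2\le r\|G_{(1)}\|_F^2$, (3.3) and (3.11) give $\operatorname{Var}q\le Cr/n$. Therefore $\|e\|_{L^2}\le C\sqrt\theta\,\delta$.

• **First-order behavior of each sector.** We have $(G-\Pi)\Pi^{-1}=G(\gamma-S_0)$. Write $Q_T=Y_1'TG_{(1)}Y_1$. Exchangeability and (3.11) give
$$\mathbf E\operatorname{tr}\big[(G-\Pi)\Pi^{-1}T\big]=\mathbf E[(\gamma-\beta)Q_T]+O(\|T\|). \tag{3.12}$$
Take $T=P_l$ with $l\ge1$. Then $\|Q_T\|_{L^4}\le Cr/\delta$. By (3.8) and Hölder's inequality, the right side of (3.12) is $O(\sqrt\theta\,r+1)$. Since $|\pi_l|\ge1$ and $r\ge\theta^{-2}$, we obtain
$$\mathbf Eg_l=r\pi_l\big(1+O(\sqrt\theta)\big),\qquad1\le l\le h. \tag{3.13}$$

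• **The non-Gaussian term.** Now take $T=\Pi P$, where $P=I$ or $P=P_j$. We have $\|T\|\le C/\delta$. By (3.6) and (3.11), $\|Q_T\|_{L^2}\le C\sqrt\theta\,n$. Note also that $\delta^{-2}\le\theta^3n\delta$. The second expression in (3.8) turns (3.12) into
$$\operatorname{tr}P(\mathbf EG-\Pi)=\gamma^2\operatorname{Cov}(q,Q_T)+O(\sqrt\theta\,n|\mathbf Ee|)+O(\theta^3n\delta).$$
Conditioning on $G_{(1)}$ and using (3.4) and (3.11), we find
$$\operatorname{Cov}(q,Q_T)=\frac{\mu^2}n\sum_l\pi_l\,\mathbf Eg_l^2+O(1/\delta).$$
The sum runs over $1\le l\le h$ if $P=I$, and over $l=j$ if $P=P_j$.

Replacing $\mathbf Eg_l^2$ by $(\mathbf Eg_l)^2$ costs at most $C\sum_l|\pi_l|\le Ch/\delta\le C\delta^{-2}$. Furthermore, $\pi_j^3=-i\delta^{-3}(1+O(\theta))$, while the other sectors contribute at most $C\theta^3\delta^{-3}$ to $\sum_l|\pi_l|^3$. Since $r^2/(n\delta^3)=\theta^2n\delta$, (3.13) gives
$$\operatorname{tr}P(\mathbf EG-\Pi)=-i\theta^2n\delta\big(\mu^2+O(\sqrt\theta)\big)+O(\sqrt\theta\,n|\mathbf Ee|).$$
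For $P=I$ the left side is $n\mathbf Ee+O(1)$. The last error term can therefore be absorbed, and $n\mathbf Ee$ has the announced form. Equation (3.10) and the case $P=P_j$ complete the proof. ∎

*Proof of Theorem 2.1.* We use Theorem 2.2(b) and (2.2), whose proofs do not depend on this subsection. Fix $\theta$, and then take $K$ large.

By (3.5), the real parts of the $z_j$ are at least $\delta$ apart. Thus $\sum_j|u-z_j|^{-2}\le C\delta^{-2}$ for every real $u$. For $\mu=1/2$, (3.7) and Proposition 3.2 give
$$d_K(\mathbf EF,F^\circ)\ge c\,\theta^2\delta^2,\qquad d_W(\mathbf EF,F^\circ)\ge c\,\theta^2h\delta^3. \tag{3.14}$$

For (a), take $r=\lceil\theta nv^{2/3}\rceil$ and $h=\lfloor\theta^3/\delta\rfloor$, so that $v^{1/3}\le\delta\le2v^{1/3}$. For (b) and (c), take $r=\lceil\theta nv^{1/2}\rceil$ and $h=1$, so that $v^{1/4}\le\delta\le2v^{1/4}$.

In both cases (3.2) holds and $p+hr^2\le C\theta^2vp^2$. Hence (3.3) gives (2.1), and (3.14) gives (a) and (b). By (2.2), these two bounds also hold against the Gaussian mean.

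For (c), note that $p\le r^2$. By (3.3), condition $(Q_2)$ holds with $Cr^2/p^2$ in place of $v$, for both values of $\mu$. Theorem 2.2(b) and (3.7) then give
$$|\Delta_1|\le Cr/\delta=C\theta n\delta\le\sqrt\theta\,n\delta ,$$
so Proposition 3.2 applies. Let $x$ be a coordinate vector in the sector. By symmetry, the Stieltjes transforms of $\mathbf EF_x$ and $F_x^\circ$ differ at $z_1$ by
$$\frac{\lambda_1}r\operatorname{tr}P_1(\mathbf EG-\Pi)=-\frac{i\theta}\delta\big(\mu^2+O(\sqrt\theta)\big). \tag{3.15}$$
The function $u\mapsto(u-z_1)^{-1}$ is $4\delta^{-2}$-Lipschitz. Thus $\mathbf EF_x$ for $\mu=1/2$ is at Wasserstein distance at least $c\theta\delta$ from $F_x^\circ$, and also from $\mathbf EF_x$ for $\mu=0$. ∎

### 3.3 Counting eigenvalues one observation at a time

We return to the general model. Fix $u\in\mathbb R$, $\eta>0$ and a real symmetric $B\succeq\eta I$. Apply Lemma 3.1 to $Z=A_u-iB$, and put
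$$G=(S_0+Z)^{-1},\qquad\rho=\operatorname{Im}g,\qquad N=\eta\rho,\qquad\eta_0=\eta-\operatorname{Im}\gamma .$$
One may think of $N$ as the predicted number of eigenvalues in a window of width $\eta$.

**Proposition 3.3.** *Suppose that $\operatorname{tr}(B\operatorname{Im}\Pi)\le\kappa N$. Suppose also that one of the following holds for all real symmetric $M$.*

(i) *$\operatorname{Var}(Y'MY)\le b\|M\|^2$, where $b\ge2p$. In this case put $V=b/N$.*

(ii) *$\operatorname{Var}(Y'MY)\le\epsilon^{-1}\operatorname{tr}BM^2$, where $\epsilon>0$ and $B\succeq2\epsilon I$. In this case put $V=(\eta/\epsilon)\log(\eta_0/\eta)$.*

*There are constants $C_1,C\ge1$, depending only on $\kappa$, with the following property. If $C_1(1+V)\le s\le N/C_1$, then with probability at least $1-3e^{-s/2}$,*
$$\eta\,|\operatorname{tr}G-g|\le s$$
*and, provided $F^\circ$ is continuous at $u$,*
$$p\,|F(u)-F^\circ(u)|\le CN .$$

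*Proof.* We replace the scalars $a_k$ by the matrices $\tau_kY_kY_k'$, one at a time. Put
$$G_k=\Big(Z+\sum_{l\le k}\tau_lY_lY_l'+\sum_{l>k}a_l\Big)^{-1},\qquad\eta_k=\eta-\sum_{l>k}\operatorname{Im}a_l .$$
Then $G_0=\Pi$ and $G_n=G$. The matrix $B_k=-\operatorname{Im}(G_k^{-1})$ dominates both $B$ and $\eta_kI$.

We have $\eta_{k-1}-\eta_k=|a_k|^2\rho$ and $|a_k|\le1/\rho=\eta/N$. Hence $\eta_{k-1}\le2\eta_k$, and
$$\sum_k\frac{|a_k|^2}{\eta_k^2}\le\frac2N,\qquad\sum_k\frac{|a_k|^2}{\eta_k}\le\frac2\rho\log\frac{\eta_0}\eta. \tag{3.16}$$
Let $\nu_k=b|a_k|^2/\eta_k^2$ in case (i), and $\nu_k=N|a_k|^2/(\epsilon\eta_k)$ in case (ii). In both cases $\sum_k\nu_k\le2V$.

Let $\mathcal L_k=\operatorname{tr}\log(G_k^{-1})$, with the principal branch; the spectrum lies in the open lower half-plane. We follow three processes:
$$D_k=\eta_k(\operatorname{tr}G_k-g),\qquad U_k=\operatorname{tr}B(G_k-\Pi),$$
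$$\Theta_k=\operatorname{Im}\Big[\mathcal L_k-\mathcal L_0-\sum_{l\le k}\big(\log(1+\tau_lg)-a_lg\big)\Big].$$
All three start at zero. We stop them when $|D_k|>s$ or $|U_k|>N$ for the first time.

• **Bounds before a step.** Condition on $Y_1,\dots,Y_{k-1}$, and suppose that we have not stopped. Write $a=a_k$ and $\widehat G=(G_{k-1}^{-1}-a)^{-1}$. Then $-\operatorname{Im}(\widehat G^{-1})=B_k$, and
$$\widehat G-G_{k-1}=aG_{k-1}\widehat G=a\widehat G^2-a^2\widehat GG_{k-1}\widehat G. \tag{3.17}$$
Both $\|a\widehat G\|$ and $\|aG_{k-1}\|$ are at most $1/N$. Applying (3.1) to $G_{k-1}$, we obtain
$$\|\widehat G\|_F^2\le\frac{8\rho}{\eta_k},\qquad\|B^{1/2}\widehat G\|_F^2\le\frac{CN}{\eta_k},\qquad|a|^2\|\widehat G\|_F^2\le C\nu_k. \tag{3.18}$$
The last bound uses $b\ge2p$ in case (i), and $B\succeq2\epsilon I$ in case (ii).

Put $d=\operatorname{tr}\widehat G-g$. For $C_1$ large,
$$\Big|d-\frac{D_{k-1}}{\eta_{k-1}}\Big|\le2|a|\,\|\widehat G\|_F^2\le\frac{16}{\eta_k},\qquad|d|\le\frac{2s}{\eta_k}\le\frac\rho4. \tag{3.19}$$

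• **The noise in a step.** For $T=\eta_kI$ or $T=B$, put
$$q=Y_k'\widehat GY_k,\qquad w=a(q-g),\qquad y=a\,Y_k'\widehat GT\widehat GY_k .$$
Let $w_0=ad$ and $y_0$ be the conditional means of $w$ and $y$. Since $T\preceq B_k$, (3.1) gives $|Y_k'\widehat GT\widehat GY_k|\le\operatorname{Im}q$. Also $a/(1+w)=\tau_k/(1+\tau_kq)$. Therefore
$$\Big|\frac y{1+w}\Big|\le1,\qquad|y_0|\le|a|(\rho+|d|)\le2,\qquad|w_0|\le\frac{|d|}\rho\le\frac14. \tag{3.20}$$

By (3.1), the matrices $M=\widehat G$ and $M=\widehat GT\widehat G$ satisfy $\|M\|\le1/\eta_k$ and $\|B^{1/2}M\|_F\le\|B^{1/2}\widehat G\|_F$. We apply (i) or (ii) to their real and imaginary parts. This bounds the conditional variances of $w$ and $y$ by $C\nu_k$.

Let $\psi(y,w)$ be either $-y/(1+w)$ or $\arg(1+w)$, and put $\xi=\psi(y,w)-\psi(y_0,w_0)$. Then $\xi$ differs from its linearization at $(y_0,w_0)$ by at most $C(|y-y_0|+|w-w_0|)^2$. If $|y-y_0|+|w-w_0|\le1/4$, this is Taylor's formula. Otherwise it follows from $|\psi(y,w)|\le\pi$. In the same way, $|\xi|\le C(|y-y_0|+|w-w_0|)$. Hence, conditionally,
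$$|\xi|\le C,\qquad|\mathbf E\xi|+\mathbf E|\xi|^2\le C\nu_k. \tag{3.21}$$

• **The drift in a step.** The rank-one update formula and (3.17) give
$$\operatorname{tr}T(G_k-G_{k-1})=\xi+\frac{y_0w_0}{1+w_0}-a^2\operatorname{tr}T\widehat GG_{k-1}\widehat G .$$
The last term has modulus at most $|a|^2\|T^{1/2}\widehat G\|_F^2/\eta_k$.

Take $T=\eta_kI$. By (3.18)–(3.20),
$$\Big|\frac{y_0w_0}{1+w_0}\Big|\le|a|^2\rho|d|+4|a|^2|d|^2\le\frac{\eta_{k-1}-\eta_k}{\eta_{k-1}}|D_{k-1}|+C\nu_k+\frac{Cs^2|a|^2}{\eta_k^2}.$$
Now $D_k=(\eta_k/\eta_{k-1})D_{k-1}+\operatorname{tr}T(G_k-G_{k-1})$. The two coefficients of $|D_{k-1}|$ add up to exactly one, so
$$|D_k-\xi|\le|D_{k-1}|+C\nu_k+Cs^2|a|^2/\eta_k^2. \tag{3.22}$$

For $T=B$, (3.18) gives $|y_0|\le C|a|N/\eta_k$. With the corresponding $\xi$,
$$|U_k-\xi|\le|U_{k-1}|+CNs|a|^2/\eta_k^2. \tag{3.23}$$

Finally,
$$\mathcal L_k-\mathcal L_{k-1}=\log(1+\tau_kq)-\operatorname{tr}\log(I+a\widehat G).$$
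The branches agree by continuity along the two updates. We have $\arg(1+\tau_kq)-\arg(1+\tau_kg)=\arg(1+w)$. By (3.18), $\operatorname{tr}\log(I+a\widehat G)=ag+w_0+O(\nu_k)$. Since $\arg(1+w_0)-\operatorname{Im}w_0=O(|w_0|^2)$, inequality (3.22) also holds for $\Theta$, with the second choice of $\psi$.

• **Summing the steps.** For each of the three processes, the new value minus $\xi$ is determined by the past. Let $\mathcal E$ be the sum over $k$ of the deterministic error terms in (3.22) or (3.23). By (3.16), $\mathcal E\le C(V+s^2/N)$ for $D$ and $\Theta$, and $\mathcal E\le Cs$ for $U$.

Put $\Phi(\omega)=\exp\sqrt{1+|\omega|^2}$ for $\omega\in\mathbb C$. Its logarithm is 1-Lipschitz, and its first two derivatives are bounded by $C\Phi$. By (3.21), adding $\xi$ multiplies the conditional mean of $\Phi$ by at most $e^{C\nu_k}$. So $\Phi$ of each stopped process, divided by the accumulated deterministic factors, is a supermartingale.

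The probability that the stopped process ever exceeds $t$ in modulus is therefore at most $\exp(1+CV+\mathcal E-t)$. Take $t=s$ for $D$ and $\Theta$, and $t=N$ for $U$. For $C_1$ large, each probability is at most $e^{-s/2}$. Outside these three events we never stop, and
$$|D_n|\le s,\qquad|\Theta_n|\le s,\qquad|U_n|\le N. \tag{3.24}$$
This proves the first assertion.

• **From the determinant to the count.** Let $t_1,\dots,t_p$ be the eigenvalues of $B^{-1/2}(S_0+A_u)B^{-1/2}$. Exactly $pF(u)$ of them are nonpositive. With $\operatorname{arccot}$ taking values in $(0,\pi)$,
$$\operatorname{Im}\mathcal L_n=-\sum_j\operatorname{arccot}t_j,\qquad\operatorname{tr}BG=\sum_j\frac{t_j+i}{1+t_j^2}.$$
For the first identity, both sides are continuous in $S_0+A_u$, agree modulo $2\pi$, and agree when that matrix is zero. Define
$$\phi(t)=\frac1\pi\Big(\operatorname{arccot}t-\frac t{1+t^2}\Big),\qquad\text{so that}\qquad|\phi(t)-\mathbf 1_{t\le0}|\le\frac C{1+t^2}. \tag{3.25}$$
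Summing over $j$ gives
$$\big|\pi pF(u)+\operatorname{Im}\mathcal L_n+\operatorname{Re}\operatorname{tr}BG\big|\le C\operatorname{Im}\operatorname{tr}BG .$$
On the event (3.24) we thus have $|pF(u)-J|\le CN$, where
$$J=-\frac1\pi\Big(\operatorname{Im}\Big[\mathcal L_0+\sum_k\big(\log(1+\tau_kg)-a_kg\big)\Big]+\operatorname{Re}\operatorname{tr}B\Pi\Big).$$

To identify $J$, apply this conclusion to the replicated Gaussian model, with $B\otimes I_m$ and $ms$ in place of $B$ and $s$. The numbers $\gamma$ and $\eta_0$ are unchanged, while $g$, $N$ and $J$ are multiplied by $m$. Gaussian vectors satisfy (i) with $b=2mp$, and (ii) with the same $\epsilon$, so $V$ does not increase. Letting $m\to\infty$ gives $|pF^\circ(u)-J|\le CN$ at every continuity point of $F^\circ$. ∎

### 3.4 Proof of the upper bounds

#### 3.4.1 On the Kolmogorov distance

Let $u$ be a continuity point of $F^\circ$, and take $B=\eta I$, so that $\kappa=1$. Then $g/p$ is the value at $i\eta$ of the Stieltjes transform of the replication limit for $S_0+A_u$.

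This limit has no atom at zero. Indeed, by Ostrowski's theorem, each ordered eigenvalue of $H-u$ is the corresponding eigenvalue of $S_0+A_u$ times a factor in $(0,\|\Sigma\|]$. The same holds after replication, so such an atom would give $F^\circ$ an atom at $u$. It follows that $N=\eta\operatorname{Im}g$ takes every value in $(0,p)$ as $\eta$ varies.

Put
$$b=2vp^2,\qquad s=2C_1\sqrt b,\qquad N_0=C_1s. \tag{3.26}$$
If $N_0\ge p$, there is nothing to prove. Otherwise choose $\eta$ so that $N=N_0$. Case (i) of Proposition 3.3 gives
$$\mathbf P\big(|F(u)-F^\circ(u)|>C\sqrt v\big)\le3e^{-\sqrt p}.$$

By Fatou's lemma, this extends to all $u$ and to left limits. Apply it on both sides of the $j/p$-quantiles of $F^\circ$, for $1\le j<p$, and use monotonicity. We obtain
$$\mathbf E\,d_K(F,F^\circ)\le C\sqrt v+1/p+6pe^{-\sqrt p}\le C\sqrt v .$$
This proves Theorem 2.2(b).

If $Y$ is Gaussian, use case (ii) with $\epsilon=\eta/2$. Since $\eta_0\rho\le p$, we have $V\le2\log(p/N)$. Taking $s=C\log p$ and $N=C_1s$ in the same argument proves (2.2). ∎

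#### 3.4.2 On the Wasserstein distance

The following lemma is proved in the Appendix.

**Lemma 3.4.** *Under $(Q_2)$ there is a real symmetric $W\succeq2I$ with $\operatorname{tr}W\le6vp^2$ such that*
$$\operatorname{Var}(Y'MY)\le\operatorname{tr}WM^2\quad\text{for all real symmetric }M.$$

Constants may now depend on $K$, and $C_1$ corresponds to $\kappa=K+1$. Fix a level $N$ with $2C_1^2\le N<p/K$, and put
$$\epsilon=2C_1^2\sqrt{\alpha/N}.$$
Let $\Pi_\epsilon(z)$ be given by Lemma 3.1 for $Z=A_z-i\epsilon W$. For $z=u+i\eta$, this is the setting of case (ii) of Proposition 3.3, with $B=\eta\Lambda+\epsilon W$.

• **Choice of the window.** The function $\eta\mapsto\eta\operatorname{Im}\operatorname{tr}\Pi_\epsilon(u+i\eta)$ is continuous. It tends to $0$ at zero, because $\|\Pi_\epsilon\|\le1/(2\epsilon)$. It tends to $\operatorname{tr}\Sigma\ge p/K$ at infinity. So for each $u$ we can choose $\eta$ for which it equals $N$.

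We have $\eta_0-\eta=\rho\sum_k|a_k|^2\le\rho\alpha$, and $\log(1+t)\le\sqrt t$ for $t\ge0$. Hence
$$V\le\frac\eta\epsilon\sqrt{\frac{\rho\alpha}\eta}=\frac{\sqrt{N\alpha}}\epsilon=\frac N{2C_1^2}.$$
Thus $s=N/C_1$ is admissible.

• **The exceptional locations.** The function $z\mapsto\operatorname{tr}W\Pi_\epsilon(z)$ is a holomorphic self-map of the upper half-plane, bounded in modulus by $\operatorname{tr}W/\operatorname{Im}z$. It is therefore the Stieltjes transform of a positive measure of mass at most $\operatorname{tr}W$. Let
$$E_N=\Big\{u:\ \sup_{\eta>0}\epsilon\operatorname{Im}\operatorname{tr}W\Pi_\epsilon(u+i\eta)>N\Big\}.$$
The Poisson integral is dominated by the Hardy–Littlewood maximal function. The weak $(1,1)$ inequality therefore bounds the Lebesgue measure of this set:
$$|E_N|\le C\epsilon\operatorname{tr}W/N\le Cv\,(p/N)^{3/2}.$$
For $u\notin E_N$ we have $\operatorname{tr}(B\operatorname{Im}\Pi_\epsilon)\le(K+1)N$, so Proposition 3.3 applies.

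• **Integration over the levels.** Write $t=N/p$. Since $F^\circ$ has at most countably many atoms, we have proved that
$$\int_0^L\mathbf P\big(|F(u)-F^\circ(u)|>Ct\big)\,du\le Cv\,t^{-3/2}+Ce^{-cpt}$$
for $2C_1^2/p\le t<1/K$. For larger $t$ the left side vanishes, once $C\ge K$.

Use this bound for $t\ge t_0=2C_1^2v^{2/3}$, and use the trivial bound $L$ for smaller $t$. This gives
$$\mathbf E\int_0^L|F-F^\circ|\le C\big(t_0+v\,t_0^{-1/2}+1/p\big)\le Cv^{2/3}.$$
Both distributions live on $[0,\infty)$, and $\mathbf EF$ has the same mean as $F^\circ$. Hence
$$\mathbf E\int_L^\infty|F-F^\circ|=\mathbf E\int_L^\infty(1-F)=\mathbf E\int_0^L(F-F^\circ).$$
This proves Theorem 2.2(a). ∎

#### 3.4.3 On quadratic forms in Lipschitz functions

Let $z=u+i\eta$ and $Z=A_z$, so that $B=\eta\Lambda$ and $\kappa=K$. We first show that
$$\|\operatorname{tr}G-g\|_{L^4}\le Cp\sqrt v/\eta. \tag{3.27}$$
Define $s$ and $N_0$ by (3.26). We always have $\eta|\operatorname{tr}G-g|\le2p$. We may therefore assume that $N_0<p/K$, and we may discard an event of probability $3e^{-\sqrt p}$.

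If $N\ge N_0$, case (i) of Proposition 3.3 gives (3.27). Otherwise, apply it at a height $\eta'>\eta$ where $N=N_0$. As functions of $z$, both $\operatorname{tr}G$ and $g$ are Stieltjes transforms of positive measures. For any such transform $f$, the function $t\operatorname{Im}f(u+it)$ is nondecreasing and $|f'(u+it)|\le\operatorname{Im}f(u+it)/t$. Consequently
$$\eta\,|f(u+i\eta)-f(u+i\eta')|\le\eta'\operatorname{Im}f(u+i\eta').$$
For our two functions the right side is at most $2N_0$. This proves (3.27).

Let $G_{(k)}$ be $G$ with observation $k$ removed, and put $e_k=Y_k'G_{(k)}Y_k-g$. By $(Q_4)$ and (3.27), $\|e_k\|_{L^4}\le Cp\sqrt v/\eta$. The rank-one update formula gives
$$\tau_kY_k'G=a_k\big(Y_k'G_{(k)}-\tau_ke_kY_k'G\big),\qquad G-G_{(k)}=-\tau_kG_{(k)}Y_kY_k'G .$$
Insert these identities into $G-\Pi=\sum_k\Pi(a_k-\tau_kY_kY_k')G$, and put $\tilde x=\Sigma^{-1/2}x$. The difference between the Stieltjes transforms of $\mathbf EF_x$ and $F_x^\circ$ becomes
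$$\Delta_x(z)=\tilde x'(\mathbf EG-\Pi)\tilde x=\sum_ka_k\tau_k\,\mathbf E\big[\tilde x'\Pi(e_k-G_{(k)})Y_k\cdot Y_k'G\tilde x\big].$$

The first factor in the expectation has $L^2$ norm at most $C\|\Pi\tilde x\|\,p\sqrt v/\eta$. Since $Y_k'G\tilde x=X_k'(H-z)^{-1}x$ and $\mathcal S\preceq H$,
$$\sum_k\tau_k|Y_k'G\tilde x|^2\le\int\frac{t\,dF_x(t)}{|t-z|^2}.$$
Also $\sum_k|a_k|^2\tau_k\le C/n^2$. The Cauchy–Schwarz inequality gives
$$|\Delta_x(z)|\le\frac{C\sqrt v}\eta\,\|\Pi\tilde x\|\Big(\mathbf E\int\frac{t\,dF_x(t)}{|t-z|^2}\Big)^{1/2}.$$

By (3.1), $\int\|\Pi\tilde x\|^2du\le\pi/\eta$. The square of the last factor has integral $\pi\,\mathbf E\,x'Hx/\eta\le C/\eta$. Therefore, for all $\eta>0$,
$$\int|\Delta_x(u+i\eta)|\,du\le C\sqrt v/\eta^2 .$$

By (3.25), replacing a distribution function $F_1(u)$ by $\int\phi((t-u)/\eta)\,dF_1(t)$ changes it by at most $C\eta$ in $L^1$. After this smoothing, $\mathbf EF_x-F_x^\circ$ becomes
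$$-\frac1\pi\operatorname{Re}\Big(\int_\eta^\infty\Delta_x(u+it)\,dt+\eta\,\Delta_x(u+i\eta)\Big).$$
Hence $d_W(\mathbf EF_x,F_x^\circ)\le C(\eta+\sqrt v/\eta)$. The choice $\eta=v^{1/4}$ proves Theorem 2.2(c). ∎

## 4 Relevance to statistical problems

In this section $p\asymp n$ and $v=K/n$, so the moments have their Gaussian orders.

### 4.1 Estimators that modify the eigenvalues

A common way to regularize a covariance matrix is to raise all eigenvalues below a floor $u$ to that floor. This estimator already attains the rate $n^{-1/4}$.

In the example for Theorem 2.1(c), let $\varphi(u)$ be the difference between the values of $\mathbf E\,x'\max(H,u)x$ for $\mu=1/2$ and for $\mu=0$. We have
$$\frac1{t-z}=\int\frac{2(t-u)_+}{(u-z)^3}\,du .$$
So the two mean Stieltjes transforms differ at $z$ by at most $4\sup|\varphi|/(\operatorname{Im}z)^2$. By (3.15), there is a floor $u$ with $|\varphi(u)|\ge cn^{-1/4}$.

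Thus the $n^{-1/2}$ comparison that El Karoui and Kösters prove for the regularized inverse does not extend to this family of matrix functions.

### 4.2 Counting eigenvalues above a threshold

Rules for choosing a number of factors often count the eigenvalues above a threshold. For Gaussian data, (2.2) shows that the predicted count has mean error $O(\log n)$, uniformly in the threshold. Under $(Q_2)$ the mean error is $O(\sqrt n)$, and the bias alone can be of that order.

### 4.3 Geometric diagnostics

El Karoui and Kösters recommend inspecting the norms and scalar products of the observations. In our examples, squared norms and scalar products fluctuate on the Gaussian scale $\sqrt p$. Checking these orders of magnitude therefore cannot justify better rates than those above. The departure from Gaussian geometry appears after projection on one sector: the squared norm then fluctuates by order $r$, whereas the Gaussian order is $\sqrt r$.

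## 5 Conclusion

For i.i.d. observations under (B), operator-norm concentration of quadratic forms guarantees the rates $v^{2/3}$ and $v^{1/2}$ for the spectral distribution. With fourth moments, it guarantees the rate $v^{1/4}$ for the bias of Lipschitz matrix functions. Gaussian mixtures with sector volatilities show that none of the three can be improved.

These are worst-case statements, and the examples use a population spectrum that depends on $n$. We have not determined the best rates when $\Sigma$ and $A$ are both scalar, nor the rate in Theorem 2.2(c) when only $(Q_2)$ holds.

## Appendix: two auxiliary lemmas

*Proof of Lemma 3.1.* Choose $\epsilon>0$ with $\operatorname{Im}Z\preceq-2\epsilon I$. On the half-plane $\operatorname{Im}\gamma\le\epsilon$, the trace $g=\operatorname{tr}(Z+\gamma)^{-1}$ has positive imaginary part. The map $\gamma\mapsto\sum_k\tau_k/(1+\tau_kg)$ is therefore holomorphic there, with negative imaginary part. It is bounded, because it tends to $\sum_k\tau_k$ at infinity.

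So it sends the open half-plane $\operatorname{Im}\gamma<\epsilon$ into a compact subset of that half-plane. By the Schwarz–Pick lemma it has a unique fixed point, at which its derivative has modulus less than one. The implicit function theorem gives holomorphic dependence on $Z$.

Put $\rho=\operatorname{Im}g$, so that $-\operatorname{Im}\gamma=\rho\sum_k|a_k|^2$. By (3.1),
$$\rho\ge(-\operatorname{Im}\gamma)\|\Pi\|_F^2\ge(-\operatorname{Im}\gamma)|g|^2/p .$$
Hence $\sum_k|a_k|^2\le p/|g|^2$. This gives the stated bound if $|g|\ge1/(2\max_k\tau_k)$. Otherwise $|a_k|\le2\tau_k$ for every $k$, which gives it too. ∎

*Proof of Lemma 3.4.* We use the noncommutative little Grothendieck inequality (Haagerup, 1985; see Pisier, 2012, Section 8). It states that for a bounded linear map $\mathcal U$ from a $C^*$-algebra to a Hilbert space, there are states $f_1,f_2$ such that
$$\|\mathcal UM\|^2\le\|\mathcal U\|^2\big(f_1(M^*M)+f_2(MM^*)\big)\quad\text{for all }M.$$

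Apply it to $\mathcal UM=Y'MY-\operatorname{tr}M$, a map from complex $p\times p$ matrices to $L^2$. This map depends only on $(M+M')/2$, whose real and imaginary parts are symmetric with norm at most $\|M\|$. Thus $(Q_2)$ gives $\|\mathcal U\|^2\le2vp^2$.

Let $\Omega_1,\Omega_2$ be the density matrices of the two states, and put
$$W=2I+2vp^2\operatorname{Re}(\Omega_1+\Omega_2).$$
The matrix $\operatorname{Re}(\Omega_1+\Omega_2)$ is positive semidefinite with trace $2$. It has the same trace against any real symmetric matrix as $\Omega_1+\Omega_2$ does. The variance bound follows, and $\operatorname{tr}W=2p+4vp^2\le6vp^2$. ∎
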